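# Highway toll allocation on general networks: how much information does stability require?

Claude

*Autonomous unpublished manuscript*

## Abstract

Soto-Rodríguez, Casas-Méndez and Saavedra-Nieves (2025) propose two methods that divide the tolls of a linear highway using only aggregate figures. Only one of them is stable, that is, always in the core. We study how far the data can be aggregated on a general network before every method becomes unstable.

A method has *order* $k$ if it uses only the total revenue and the revenue from the common users of each group of at most $k$ segments. Consider a network of $n$ segments in which every connected set of segments is a possible trip. Let $\omega-1$ be its treewidth, and let $\sigma-1$ be the largest treewidth that two disjoint subnetworks can both reach. We prove that the least order of a stable method lies between $\sigma$ and $\sigma+\lceil3\sqrt{\omega\ln n}\rceil+1$, and equals $\sigma$ when $\sigma\ge6\sqrt{n\ln n}+3$. For additive stable methods the least order is $\omega-1$ or $\omega$.

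In the museum pass problem with $n\ge210$ museums, stability needs order exactly $\lfloor n/2\rfloor$, additive stability needs $n-1$, and stability up to a fixed factor needs $\Theta(\sqrt n)$.

**Highlights**

- When all connected trips are possible, treewidth governs the data that a stable method needs.
- A single obstruction explains the threshold, up to an additive term $O(\sqrt{\omega\ln n})$.
- Once our upper bound is reached, any guess of the trips that fits the counts yields an exactly stable allocation.
- For large museum passes, giving up additivity halves the required order.

## 1. Introduction

When several operators sell access to one network, a clearing house must divide the revenue. The division should be stable: no group of operators should get less than is paid by the users who stay on its own segments. It should also rest on data that can be collected and audited, such as totals for small groups of segments, rather than on the complete itinerary of each user.

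Cooperative game theory has mostly addressed the first requirement. Kuipers et al. (2013) share the cost of a highway among its users. Ginsburgh and Zang (2003) share the revenue of a museum pass by the Shapley value. Wu et al. (2024) introduce the highway toll allocation problem and the Segments Equal Sharing (SES) method, which is the Shapley value of the associated game.

Soto-Rodríguez et al. (2025) add the Segments Proportional Sharing (SPS) and Segments Compensated Sharing (SCS) methods. These correspond to the $\tau$-value and to the average tree solution of Herings et al. (2008). Both need only a few totals per segment, but only SCS is stable. The authors close by asking about non-linear highways and about the museum pass problem. Shan and Chu (2026) extend the three methods to networks, taking route flows as given. This leaves open whether *any* stable method can run on aggregate data once the highway is no longer a line.

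We answer this question for networks in which every connected set of segments is a possible trip. This is the natural domain for passes and vignettes, and for players that are concessionaires or fare zones. A line gives the highway problem, and a complete graph gives the museum pass problem.

The obstruction is easy to describe. Two parts of a network with no common users must each keep their own revenue. If both have treewidth at least $k$, counts of order $k$ cannot tell how much each collected. Our main result, Theorem 5.3, shows that this is essentially the only obstruction.

The corresponding method is simple: choose any toll vector that fits the counts, and apply a network version of SCS to it. The outcome may depend on the choice, but it lies in the core of the true game. Theorem 5.4 gives a counterpart for arbitrary families of trips, such as simple routes.

We know of no earlier study of this question, but several neighbouring lines of work supply ideas.

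- Meir et al. (2013) and Bousquet et al. (2015) relate treewidth to the subsidy needed to stabilize a fully known game. The latter build games from a variant of brambles, as we do in Lemma 4.1.
- Balkanski et al. (2017) obtain probabilistic and approximate core guarantees from sampled coalitions.
- Linial and Nisan (1990), Kahn et al. (1996) and Buhrman et al. (1999) develop the polynomial approximations behind approximate inclusion–exclusion. We combine these with the device of sandwiching polynomials (Bazzi, 2009). The new point is that the approximation error can be absorbed, so that every core inequality holds exactly.

Section 2 sets out the model and Section 3 defines the methods. Sections 4 and 5 treat additive and arbitrary methods, respectively. Section 6 covers approximate stability and museum passes. Section 7 gives illustrations and Section 8 concludes. Two appendices contain a polynomial estimate and a sharpness example.

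## 2. Preliminaries

### 2.1. Cooperative game theory and graph concepts

For $y\in\mathbb R^N$ and $A\subseteq N$, write $y_A=\sum_{i\in A}y_i$. The core of a TU-game $v$ on $N$ is
$$C(v)=\{y:\ y_N=v(N),\ y_A\ge v(A)\text{ for all }A\subseteq N\}.$$

Let $G$ be a graph on $N$, with $n=|N|\ge2$. A *tree decomposition* of $G$ is a tree whose nodes carry subsets of $N$, called bags, with two properties. Each edge of $G$ lies in some bag, and the bags containing any given vertex form a nonempty subtree.

For nonempty $A\subseteq N$, let $\omega(A)$ be the least possible size of the largest bag in a tree decomposition of the induced graph $G[A]$. Thus $\omega(A)$ is the treewidth of $G[A]$ plus one. Put $\omega(\emptyset)=0$ and
$$\omega=\omega(N),\qquad \sigma=\max_{A\subseteq N}\min\{\omega(A),\omega(N\setminus A)\}.$$

A *bramble* is a family of nonempty connected vertex sets, any two of which intersect or are joined by an edge. We use two published results.

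**Theorem 2.1** (Seymour and Thomas, 1993). *For nonempty $A$, the graph $G[A]$ has a bramble such that no set of fewer than $\omega(A)$ vertices meets all its members.*

**Theorem 2.2** (Chekuri and Chuzhoy, 2013, Theorem 1.2 with two parts). *There is an absolute constant $c$ such that $\sigma\ge\omega/(c\ln^c(3\omega))$.*

Theorem 2.2 is needed only for Corollary 5.1.

### 2.2. Network toll allocation problem

The vertices of $G$ are the *segments*. A *trip* is a nonempty set $R\subseteq N$ with $G[R]$ connected. A *toll vector* $T=(t_R)$ gives the revenue $t_R\ge0$ from the users who use exactly the segments of $R$. The segments allocation game is
$$v_T(A)=\sum_{R\subseteq A}t_R .$$
A *method* $f$ maps toll vectors to $\mathbb R_+^N$. No continuity or symmetry is assumed.

The *count* of $S\subseteq N$ is $c_S(T)=\sum_{R\supseteq S}t_R$. In particular, $c_\emptyset(T)$ is the total revenue. For a pass sold at unit price, $c_S(T)$ is the number of holders seen on every segment of $S$. We write $T\sim_kT'$ if $c_S(T)=c_S(T')$ whenever $|S|\le k$.

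The same notation applies to signed vectors $\nu=\nu^+-\nu^-$ indexed by trips. We write $\delta_R$ for a unit toll on the trip $R$.

By inclusion–exclusion,
$$c_S(T)=\sum_{S'\subseteq S}(-1)^{|S'|}\,v_T(N\setminus S'). \tag{1}$$
This relation is invertible. Hence the counts of order $k$ carry the same information as the revenue that remains after each closure of at most $k$ segments.

We consider the following properties of a method $f$.

**Order $k$.** If $T\sim_kT'$, then $f(T)=f(T')$.

**Stability.** For all $T$, $f(T)\in C(v_T)$.

**Additivity.** For all $T$ and $T'$, $f(T+T')=f(T)+f(T')$.

A trip *crosses* $A$ if it meets both $A$ and $N\setminus A$.

**Sub-highway efficiency.** If no trip with positive toll crosses $A$, then $f_A(T)=v_T(A)$.

Stability implies sub-highway efficiency, since in that case $v_T(A)+v_T(N\setminus A)=v_T(N)$.

**Definition 2.1.** We denote by $\kappa(G)$ the least order of a stable method, and by $\lambda(G)$ the least order of an additive stable method.

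We identify a set of segments with its indicator vector $x\in\{0,1\}^N$. For a polynomial $P$, put $\langle T,P\rangle=\sum_Rt_RP(R)$. Since $x_i^2=x_i$,
$$T\sim_kT'\ \text{ and }\ \deg P\le k\quad\Longrightarrow\quad\langle T,P\rangle=\langle T',P\rangle. \tag{2}$$

## 3. Toll allocation methods

On a line, SCS averages the hierarchical outcomes of Demange (2004) over all roots. We extend it by means of a tree decomposition. This differs from the extension of Shan and Chu (2026), which uses spanning trees.

Fix a tree decomposition of $G$ with bags of size at most $\omega$. For each segment $r$, fix a node whose bag contains $r$. We rank the segments at random as follows.

1. Choose $r\in N$ uniformly and root the tree at its node.
2. For each $i$, let $\operatorname{top}(i)$ be the node nearest the root whose bag contains $i$.
3. Rank $r$ first. Rank the other segments by increasing depth of their top nodes, breaking ties uniformly at random.

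**Definition 3.1.** The *network SCS method* is
$$f_i^{Sc}(T)=\sum_Rt_R\Pr[\,i\text{ is the first segment of }R\text{ in the ranking}\,].$$

It is additive. It is stable because each toll is divided among the segments of its own trip.

For a given ranking, let $S_i$ be the set of segments in the bag of $\operatorname{top}(i)$ that precede $i$. Then $|S_i|\le\omega-1$. The next lemma is a form of the chordal graph sieve (Dohmen, 2002).

**Lemma 3.1.** *A segment $i$ of a trip $R$ is first in $R$ if and only if $R\cap S_i=\emptyset$.*

*Proof.* If $R$ meets $S_i$, then $i$ is not first. Conversely, suppose that $j\in R$ precedes $i$. Let $D$ consist of the segments that do not precede $i$ and whose top nodes lie in the subtree rooted at $\operatorname{top}(i)$.

Since $i\in D$ and $j\notin D$, the connected set $R$ contains adjacent segments $u\in D$ and $u'\notin D$. Some bag contains both, and its node lies in that subtree.

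If $\operatorname{top}(u')$ is outside the subtree, it is a proper ancestor of $\operatorname{top}(i)$. Then $u'$ precedes $i$ and belongs to the bag of $\operatorname{top}(i)$. If $\operatorname{top}(u')$ is inside the subtree, then $u'$ precedes $i$ because $u'\notin D$. This forces $\operatorname{top}(u')=\operatorname{top}(i)$. In both cases $u'\in R\cap S_i$. ∎

It follows that $f_i^{Sc}(T)=\langle T,p_i\rangle$, where
$$p_i(x)=\mathbb E\Big[x_i\prod_{j\in S_i}(1-x_j)\Big]. \tag{3}$$
So the network SCS method has order $\omega$. Since every segment is the root with probability $1/n$, we also have
$$p_i(R)\ge1/n\quad\text{for every trip }R\text{ and every }i\in R. \tag{4}$$

Our second method replaces the unknown toll vector by a guess.

**Definition 3.2.** Let $T^{(k)}$ be the toll vector of least Euclidean norm with $T^{(k)}\sim_kT$. The *Segments Reconstructed Sharing (SRS) method of order $k$* assigns to $T$ the allocation $f^{Sc}(T^{(k)})$.

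The minimizer is unique, because the candidates form a nonempty polytope. Our results hold equally for any other way of choosing a candidate from the counts.

**Example 3.1.** On a line, take the bags $\{i,i+1\}$. A trip from $h$ to $l>h$ gives the fraction $h/n$ to its entrance, $(n-l+1)/n$ to its exit, and $1/n$ to each other segment it uses. This is the SCS method of Soto-Rodríguez et al. (2025).

On a complete graph, take a single bag. The ranking is then uniform, and we obtain equal sharing of each toll, that is, the Shapley value. △

## 4. Characterization of the order of additive stable methods

Our lower bounds rest on one fact: a subnetwork of large treewidth can hide revenue from the counts.

**Lemma 4.1.** *If $\omega(A)>k$, there is a signed vector $\nu$, supported on trips contained in $A$, such that $c_\emptyset(\nu)=1$ and $c_S(\nu)=0$ for $1\le|S|\le k$.*

*Proof.* Take the bramble of Theorem 2.1. For a trip $K\subseteq A$, put $u(K)=1$ if $K$ contains a member of the bramble, and $u(K)=0$ otherwise. Define $\nu$ by induction on $|K|$ through
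$$\sum_{R\subseteq K}\nu_R=u(K).$$

Let $|S|\le k$. Some member of the bramble avoids $S$. Any two such members intersect or are adjacent, so they all lie in one component of $G[A\setminus S]$. Hence exactly one component $K$ has $u(K)=1$.

Each trip contained in $A\setminus S$ lies in exactly one component. Therefore $v_\nu(N\setminus S)=\sum_Ku(K)=1$. Now apply (1). ∎

The lemma shows that, among additive stable methods, the order of network SCS can be improved by at most one.

**Theorem 4.1.** *For every network, $\omega-1\le\lambda(G)\le\omega$.*

*Proof.* The upper bound follows from (3). Suppose that $f$ is additive, stable and of order $k\le\omega-2$.

Deleting one vertex lowers treewidth by at most one, so $\omega(N\setminus\{i\})>k$ for every $i$. Let $\nu^i$ be the vector of Lemma 4.1 for $N\setminus\{i\}$, and put
$$y^i=f(\nu^{i,+})-f(\nu^{i,-}).$$
Stability gives $y^i_N=1$. It also gives $y^i_i=0$, because segment $i$ is unused in both problems.

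For any $i$ and $j$ we have $\nu^{i,+}+\nu^{j,-}\sim_k\nu^{j,+}+\nu^{i,-}$. Additivity then gives $y^i=y^j$. The common vector has all coordinates equal to zero and sum equal to one, a contradiction. ∎

## 5. Characterizations of the order of stable methods

Lemma 3.1 applies equally to $G[A]$ for any nonempty $A$. Fix one ranking from an optimal tree decomposition of $G[A]$, with associated sets $S_i'\subseteq A$, and put
$$q(x)=\sum_{i\in A}x_i\prod_{j\in S_i'}(1-x_j). \tag{5}$$
This polynomial has degree at most $\omega(A)$. It equals $1$ on trips contained in $A$ and $0$ on sets disjoint from $A$. On all of $\{0,1\}^N$ it lies between $0$ and $|A|$.

### 5.1. Sub-highway efficiency

We first locate the threshold for the weaker property.

**Theorem 5.1.** *No method of order $k<\sigma$ satisfies sub-highway efficiency. If $k\ge\max\{\sigma,2\}$, the SRS method of order $k$ satisfies it.*

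*Proof.* Let $k<\sigma$. Choose a partition $N=A\cup B$ with $\omega(A),\omega(B)>k$, and take $\nu_A$ and $\nu_B$ from Lemma 4.1. Put
$$T=\nu_A^++\nu_B^-,\qquad T'=\nu_A^-+\nu_B^+.$$
Then $T-T'=\nu_A-\nu_B$, so $T\sim_kT'$. No positive toll crosses $A$ in either problem, yet $v_T(A)-v_{T'}(A)=1$. No single allocation is sub-highway efficient for both.

Now let $k\ge\max\{\sigma,2\}$ and $T'\sim_kT$, and suppose that no positive toll of $T$ crosses $A$. The counts $c_{\{i,j\}}$ with $i\in A$ and $j\notin A$ vanish, so no positive toll of $T'$ crosses $A$ either. The total revenues agree. We may therefore assume that $\emptyset\ne A\ne N$ and, passing to the complement if necessary, that $\omega(A)\le\sigma$. By (2) and (5),
$$v_T(A)=\langle T,q\rangle=\langle T',q\rangle=v_{T'}(A)=f^{Sc}_A(T').\qquad∎$$

**Example 5.1.** On a line with four segments, compare $\delta_{\{1\}}+\delta_{\{2\}}+\delta_{\{3,4\}}$ with $\delta_{\{1,2\}}+\delta_{\{3\}}+\delta_{\{4\}}$. Both have total revenue $3$ and count $1$ on each segment. Coalition $\{1,2\}$ must receive $2$ in the first problem and $1$ in the second. △

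### 5.2. Relation with the core of the segments allocation game

Stability asks for much more than Theorem 5.1 provides. One allocation must satisfy every core inequality of every problem that fits the counts. The next theorem shows that few further data are needed. Put
$$d=\big\lceil3\sqrt{\omega\ln n}\,\big\rceil,\qquad d'=\big\lceil3\sqrt{n\ln n}\,\big\rceil .$$

**Theorem 5.2.** *Suppose that one of the following holds:*

1. *$k\ge\sigma+d+1$;*
2. *$k\ge\max\{\sigma,\ d+d'+1\}$;*
3. *$G$ is complete and $k\ge\max\{\sigma,\ d+1\}$.*

*Then $f^{Sc}(T')\in C(v_T)$ for all toll vectors $T\sim_kT'$. In particular, the SRS method of order $k$ is stable.*

The proof uses an estimate of a known type (Kahn et al., 1996; Buhrman et al., 1999). Appendix A derives the following explicit version.

**Lemma 5.1.** *Let $\ell$ and $m$ be positive integers.*

*(a) Some polynomial $h$ of degree at most $\ell$ has $h(0)=1$ and $|h(s)|\le\sqrt m\,e^{-\ell^2/(2m)}$ for $s=1,\dots,m$.*

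*(b) If $\ell<m$, there are reals $\beta_1,\dots,\beta_m$ with $\sum_s|\beta_s|\le(\ell+1)e^{(\ell+1)^2/m}$ such that $\sum_s\beta_sg(s)=g(0)$ for every polynomial $g$ of degree at most $\ell$.*

*Proof of Theorem 5.2.* The total revenues agree, so $f_N^{Sc}(T')=v_T(N)$. Fix a partition $N=A\cup B$ into nonempty sets, and write
$$a=\sum_{i\in A}x_i,\qquad b=\sum_{i\in B}x_i,\qquad p_A=\sum_{i\in A}p_i.$$

*Step 1: reduction to a polynomial.* Call a polynomial $P$ *adapted to $A$* if

- $P=1$ on trips contained in $A$;
- $P=0$ on trips contained in $B$;
- $|P-p_A|\le n^{-2}$ on crossing trips.

Suppose that $P$ is adapted to $A$ and has degree at most $k$. Put $Q=P-n^{-2}ab$. In all three cases $k\ge2$, so $\deg Q\le k$.

On a non-crossing trip $R$, we have $Q=p_A=\mathbf 1[R\subseteq A]$. On a crossing trip, $ab\ge1$ gives $Q\le p_A$. There we also have $1+ab\le a(1+b)\le an$, so (4) gives
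$$Q\ge\frac an-\frac{1+ab}{n^2}\ge0 .$$
Thus $\mathbf 1[R\subseteq A]\le Q(R)\le p_A(R)$ on every trip. By (2),
$$v_T(A)\le\langle T,Q\rangle=\langle T',Q\rangle\le f_A^{Sc}(T').$$

It remains to find an adapted polynomial of degree at most $k$. Since $p_A+p_B=1$ on trips, $1-P$ is adapted to $B$ whenever $P$ is adapted to $A$. We may therefore assume $\omega(A)\le\sigma$, so that the polynomial $q$ of (5) has degree at most $\sigma$.

*Step 2: approximate shares.* Put $\eta=n^{-4}$. Lemma 5.1(a) gives a polynomial $h$ of degree at most $d$ with $h(0)=1$ and $|h(s)|\le\eta$ for $s=1,\dots,\omega$. Define
$$\tilde p_i(x)=\mathbb E\Big[x_i\,h\Big(\sum_{j\in S_i}x_j\Big)\Big].$$
This polynomial has degree at most $d+1$ and vanishes when $x_i=0$. On all of $\{0,1\}^N$,
$$|\tilde p_i-p_i|\le\eta. \tag{6}$$

*Step 3: case 1.* Take
$$P=\tilde p_A+(1-\tilde p_A-\tilde p_B)\,q ,$$
which has degree at most $\sigma+d+1$.

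On trips contained in $A$, we have $\tilde p_B=0$ and $q=1$, so $P=1$. On trips contained in $B$, we have $\tilde p_A=q=0$, so $P=0$. On every trip, (6) gives $|1-\tilde p_A-\tilde p_B|\le n\eta$. Hence
$$|P-p_A|\le|A|\eta+n\eta|A|\le(n^2-1)\eta<n^{-2}.$$
So $P$ is adapted to $A$.

*Step 4: case 2.* Here we must avoid multiplying by $q$. Let
$$\tilde q=\sum_{i\in A}x_i\,h\Big(\sum_{j\in S_i'}x_j\Big),$$
so that $|q-\tilde q|\le|A|\eta$ on $\{0,1\}^N$.

Put $F=\tilde p_A-\tilde q$, and obtain $F_0$ from $F$ by setting the variables of $B$ to zero. Both have degree at most $d+1$. Since $p_A$ and $q$ lie in $[0,|A|]$ on $\{0,1\}^N$, we have there $|F_0|\le|A|(1+2\eta)\le n$.

Lemma 5.1(a) also gives a polynomial $h_1$ of degree at most $d'$ with $h_1(0)=1$ and $|h_1(s)|\le\eta$ for $s=1,\dots,n$. Take
$$P=q+F-F_0\,h_1(b),$$
which has degree at most $\max\{\sigma,d+d'+1\}$.

On trips contained in $A$, the last two terms cancel and $P=1$. On trips contained in $B$, all three terms vanish. On crossing trips $b\ge1$, so
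$$|P-p_A|\le|q-\tilde q|+|\tilde p_A-p_A|+|F_0\,h_1(b)|\le(3n-2)\eta\le n^{-2}.$$
Again $P$ is adapted to $A$.

*Step 5: case 3.* Now $|A|=\omega(A)\le\sigma$. Repeat Step 4, but let $q$ and $\tilde q$ be obtained from $p_A$ and $\tilde p_A$ by setting the variables of $B$ to zero.

The new $q$ is multilinear in $|A|$ variables, so its degree is at most $\sigma$. It equals $1$ on trips contained in $A$. Both $q$ and $\tilde q$ vanish on trips contained in $B$, and $|q-\tilde q|\le|A|\eta$ by (6). This time $F_0=0$. Hence $P=q+F$ is adapted to $A$ and has degree at most $\max\{\sigma,d+1\}$. ∎

We can now state the main result.

**Theorem 5.3.** *For every network with $n\ge2$ segments, in which all connected sets are possible trips,*
$$\sigma\ \le\ \kappa(G)\ \le\ \min\Big\{\omega,\ \sigma+\big\lceil3\sqrt{\omega\ln n}\,\big\rceil+1\Big\}.$$
*If $\sigma\ge6\sqrt{n\ln n}+3$, then $\kappa(G)=\sigma$.*

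*Proof.* The lower bound follows from Theorem 5.1. The upper bounds follow from Theorem 4.1 and case 1 of Theorem 5.2. The last claim follows from case 2, since $d+d'+1\le6\sqrt{n\ln n}+3$. ∎

The bounds agree asymptotically as soon as the treewidth is slightly more than logarithmic.

**Corollary 5.1.** *Fix $\varepsilon>0$ and let $n\to\infty$. For networks with $\omega\ge(\ln n)^{1+\varepsilon}$, we have $\kappa(G)=(1+o(1))\sigma$. For networks with $\omega\ge n^{1/2+\varepsilon}$, we have $\kappa(G)=\sigma$ once $n$ is large enough.*

*Proof.* By Theorem 2.2, $(d+1)/\sigma=O\big(\ln^c(3\omega)\sqrt{\ln n/\omega}\big)$. This tends to zero in the first case. In the second case, the same theorem gives $\sigma\ge6\sqrt{n\ln n}+3$ for large $n$. ∎

Appendix B shows that the additive term in Theorem 5.3 cannot in general be replaced by $o(\sqrt{\omega\ln n})$.

### 5.3. General families of trips

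Suppose that only the trips in some family $\mathcal R$ can occur, for instance simple routes. The upper bounds above remain valid, but the lower bounds may fail. For example, if every trip is an induced path, the shares $x_i(1-\frac12\sum_{j\text{ adjacent to }i}x_j)$ define a stable method of order $2$.

The principle behind Theorem 5.3 still holds: it is almost enough to reconcile the problems two at a time.

**Theorem 5.4.** *Let $\mathcal R$ be any family of trips of $G$, and consider only toll vectors supported on $\mathcal R$. Let $s$ be the least nonnegative integer such that $C(v_T)\cap C(v_{T'})\ne\emptyset$ whenever $T\sim_sT'$. Then the least order of a stable method on this domain lies between $s$ and $s+d+1$.*

*Proof.* The lower bound is immediate. For the upper bound, fix a partition $N=A\cup B$ into nonempty sets. We claim that some polynomial $q$ of degree at most $s$ satisfies
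$$\mathbf 1[R\subseteq A]\le q(R)\le\mathbf 1[R\cap A\ne\emptyset]\qquad\text{for all }R\in\mathcal R.$$

These inequalities define a compact box in $\mathbb R^{\mathcal R}$. If the box misses the subspace of polynomials of degree at most $s$, then some $\nu$ orthogonal to the subspace has negative inner product with every point of the box. Thus $\nu^+\sim_s\nu^-$. Maximizing over the box gives
$$v_{\nu^+}(N)-v_{\nu^+}(B)<v_{\nu^-}(A).$$
The cores of $v_{\nu^+}$ and $v_{\nu^-}$ are then disjoint, a contradiction.

With this $q$, Step 3 above gives a polynomial of degree at most $s+d+1$ that is adapted to $A$ on $\mathcal R$. By Step 1, applying $f^{Sc}$ to any toll vector on $\mathcal R$ that fits the counts of that order gives a stable allocation. ∎

## 6. Approximate stability and the museum pass problem

The preceding thresholds concern exact stability. We now compare them with a relaxed requirement, for $0\le\gamma\le1$.

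**$\gamma$-stability.** For all $T$, we have $f_N(T)=v_T(N)$ and $f_A(T)\ge\gamma\,v_T(A)$ for every $A$.

**Proposition 6.1.** *Every network has an additive $(1-2n^{-3})$-stable method of order $d+1$.*

*Proof.* Give segment $i$ the fraction $(\tilde p_i+\eta)/(1+2n\eta)$ of each toll. By (6), this fraction is at least $(1-2n\eta)p_i$, and the fractions add up to at most one. Divide the remainder equally among all segments. The resulting shares have degree at most $d+1$. ∎

For the museum pass problem, which is the complete graph $K_n$, we can describe the trade-off across all orders. Let $\gamma(n,k)$ be the supremum of the $\gamma$ for which a $\gamma$-stable method of order $k$ exists on $K_n$.

**Theorem 6.1.** *Let $n\ge2$, $k\ge1$ and $m=\lfloor n/2\rfloor$.*

1. *We have $\lambda(K_n)=n-1$. If $n\ge210$, then $\kappa(K_n)=m$.*
2. *We have $\tanh^2(k/\sqrt n)\le\gamma(n,k)\le7k^2/n$.*
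3. *If $k<m$, then*
$$\frac{e^{-(k+1)^2/m}}{k+2}\ \le\ 1-\gamma(n,k)\ \le\ 2\sqrt n\,e^{-k^2/(2n)}.$$

*Proof.* *Part 1.* Here $\omega=n$ and $\sigma=m$. Theorem 4.1 gives $\lambda(K_n)\ge n-1$.

Now give each toll to the member of the trip with the smallest index. The shares are $x_i\prod_{j<i}(1-x_j)$ for $i<n$ and $\prod_{j<n}(1-x_j)$ for $i=n$. This additive stable method has order $n-1$.

For $n\ge210$ we have $3\sqrt{n\ln n}+2\le(n-1)/2$, so $d+1\le m$. Theorem 5.1 and case 3 of Theorem 5.2 give $\kappa(K_n)=m$.

*Lower bounds on $\gamma(n,k)$.* Suppose that $\deg h\le k$, $h(0)=1$, and $|h(s)|\le\varepsilon<1$ for $s=1,\dots,n$. Give each member of a trip $R$ the fraction
$$\frac{1-h(|R|)}{(1+\varepsilon)|R|}$$
of its toll, and divide the remainder equally among all museums. Since $(1-h(s))/s$ is a polynomial of degree at most $k-1$, this method has order $k$. It is $\frac{1-\varepsilon}{1+\varepsilon}$-stable.

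Lemma 5.1(a) now gives the right inequality of part 3. If the bound in that lemma is at least one, the inequality is trivial.

For part 2, let $H_k$ be the Chebyshev polynomial of the first kind. It satisfies
$$H_k\Big(\frac{1+\alpha}{1-\alpha}\Big)=\cosh\big(2k\operatorname{artanh}\sqrt\alpha\big)\qquad\text{for }0<\alpha<1. \tag{7}$$
As in Linial and Nisan (1990), take $h(s)$ proportional to $H_k\big(\frac{n+1-2s}{n-1}\big)$. With $\theta=\operatorname{artanh}(n^{-1/2})$, we may take $\varepsilon=1/\cosh(2k\theta)$. Then
$$\frac{1-\varepsilon}{1+\varepsilon}=\tanh^2(k\theta)\ge\tanh^2(k/\sqrt n).$$

*Upper bound in part 2.* Put $\alpha=1/(4k^2)$. Let $z_0<\dots<z_k$ be the points of $[\alpha,1]$ with $H_k\big(\frac{1+\alpha-2z_l}{1-\alpha}\big)=(-1)^l$. Let $\beta_l$ be the Lagrange weights for which $\sum_l\beta_lg(z_l)=g(0)$ whenever $\deg g\le k$.

The sign of $\beta_l$ is $(-1)^l$. Applying the interpolation formula to the Chebyshev polynomial itself and using (7), we obtain
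$$\sum_l|\beta_l|=\cosh\Big(2k\operatorname{artanh}\frac1{2k}\Big)\le\cosh(\ln3)=\frac53 .$$

For nonempty $R$ and $i\in N$, with $0^0=1$, define
$$t_R=\sum_l|\beta_l|\,z_l^{|R|-1}(1-z_l)^{n-|R|},\qquad \mu^i_R=\mathbf 1[i\in R]\sum_l\beta_l\,z_l^{|R|-1}(1-z_l)^{n-|R|}.$$
For $|S|\le k$,
$$c_S(\mu^i)=\sum_l\beta_lz_l^{|S\setminus\{i\}|}=c_S(\delta_{\{i\}}).$$
Since $|\mu_R^i|\le t_R$, the vector $T^i=T-\mu^i+\delta_{\{i\}}$ is a toll vector. It satisfies $T^i\sim_kT$ and $v_{T^i}(\{i\})\ge1$.

A $\gamma$-stable method of order $k$ must therefore give every museum at least $\gamma$ at $T$. The total revenue of $T$ is at most $\sum_l|\beta_l|/z_l<7k^2$. Hence $n\gamma\le7k^2$.

*Left inequality in part 3.* Take the weights $\beta_s$ of Lemma 5.1(b) with $\ell=k$, and put $L=\sum_s|\beta_s|$. Choose disjoint sets $A$ and $B$ of size $m$.

Define $\nu_A$ by spreading each $\beta_s$ evenly over the subsets of $A$ of size $s$. For $S\subseteq A$ with $|S|\le k$,
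$$c_S(\nu_A)=\sum_s\beta_s\binom s{|S|}\Big/\binom m{|S|}=\mathbf 1[S=\emptyset].$$
Define $\nu_B$ likewise, and form $T\sim_kT'$ as in the proof of Theorem 5.1. Both have total revenue $L$, and $v_T(A)=v_{T'}(B)=(L+1)/2$. Hence $\gamma(L+1)\le L$, that is, $1-\gamma\ge1/(L+1)$. The bound on $L$ completes the proof. ∎

There are thus three regimes.

- For $k\le\sqrt n$, the best guarantee is $\Theta(k^2/n)$.
- For $2\sqrt{n\ln n}\le k<\lfloor n/2\rfloor$, the shortfall $1-\gamma(n,k)$ is $\exp(-\Theta(k^2/n))$.
- For $k\ge\lfloor n/2\rfloor$ and $n\ge210$, the Shapley value of any table of visits that fits the counts lies in the true core.

## 7. Practical illustrations

*AP68 highway.* One direction of this highway, studied by Soto-Rodríguez et al. (2025), is a line with 22 segments. Here $\sigma=\omega=2$, so $\kappa=\lambda=2$. By (3), SCS needs only the 22 single counts and the 21 counts of adjacent pairs, while the toll matrix has 253 entries. No method based on the single counts and the total revenue is stable.

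*A grid of fare zones.* An $L\times L$ grid with $L\ge2$ has treewidth $L$ and contains two disjoint grids of treewidth $\lfloor L/2\rfloor$. For a travel pass on this grid, $\lfloor L/2\rfloor+1\le\kappa\le L+1$. So no fixed order suffices, even for planar networks of bounded degree.

*A pass for 500 museums.* With pairwise counts, no method can guarantee every coalition more than 5.6% of its worth. Order 70 is enough to guarantee 99%. Exact stability needs order 250, and additive stability needs order 499.

## 8. Concluding remarks

We have measured how much information stable toll allocation needs. The table collects the least orders when all connected trips are possible.

| Requirement | General network | Museum pass |
|---|---|---|
| Additivity and stability | $\omega-1$ or $\omega$ | $n-1$ |
| Stability | between $\sigma$ and $\sigma+d+1$; equal to $\sigma$ if $\sigma\ge6\sqrt{n\ln n}+3$ | $\lfloor n/2\rfloor$ if $n\ge210$ |
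| Sub-highway efficiency | $\sigma$ if $\sigma\ge2$ | $\lfloor n/2\rfloor$ if $n\ge4$ |
| $\gamma$-stability | at most $d+1$ if $\gamma\le1-2n^{-3}$ | $\Theta(\sqrt n)$ for fixed $0<\gamma<1$ |

The results give the SCS method a role beyond its axioms. Its shares are built from small groups of segments, so they can be approximated from counts of low order. It also gives every segment of a trip at least $1/n$ of the toll, and this margin absorbs the approximation error.

Several questions remain open. We have not determined $\kappa(G)$ exactly for all networks, nor $\kappa(K_n)$ for all $n<210$. Our results concern information, and we do not claim that $T^{(k)}$ can be computed quickly. Finally, we have assumed exact counts, and noisy counts would need a separate analysis.

## Appendix A. Proof of Lemma 5.1

If $\ell\ge m$, part (a) holds with $h(s)=\prod_{j=1}^m(1-s/j)$. So assume $\ell<m$.

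Let $\Delta$ be the forward difference operator. For $0\le j<m$, the discrete Chebyshev polynomial
$$g_j(y)=j!\,\Delta^j\Big[\binom yj\binom{y-m}j\Big]$$
has degree $j$. These polynomials are orthogonal on $\{0,\dots,m-1\}$, with squared norms $\frac m{2j+1}\prod_{i=1}^j(m^2-i^2)$ (Szegő, 1975, Section 2.8).

At $y=-1$, only one term of the difference is nonzero, and it gives $|g_j(-1)|=\prod_{i=1}^j(m+i)$. After shifting by one and normalizing, we obtain orthonormal polynomials $\varphi_j$ on $\{1,\dots,m\}$ with
$$\varphi_j(0)^2=\frac{2j+1}m\,\Pi_j,\qquad \Pi_j=\prod_{i=1}^j\frac{m+i}{m-i}.$$

Since $\ln\frac{1+z}{1-z}\ge2z$, we have $\Pi_\ell\ge e^{\ell^2/m}$. Also $|\varphi_\ell(s)|\le1$ for $s=1,\dots,m$. So $h=\varphi_\ell/\varphi_\ell(0)$ proves (a).

For (b), put $\beta_s=\sum_{j\le\ell}\varphi_j(0)\varphi_j(s)$. Orthonormality gives $\sum_s\beta_sg(s)=g(0)$ whenever $\deg g\le\ell$. By the Cauchy–Schwarz inequality,
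$$\sum_s|\beta_s|\le\Big(m\sum_{j\le\ell}\varphi_j(0)^2\Big)^{1/2}\le(\ell+1)\sqrt{\Pi_\ell}.$$
Finally, with $u=(\ell+1)/m\le1$,
$$\ln\Pi_\ell\le m\int_0^u\ln\frac{1+z}{1-z}\,dz=m\big[(1+u)\ln(1+u)+(1-u)\ln(1-u)\big]\le2mu^2.\qquad∎$$

## Appendix B. The additive term in Theorem 5.3 is needed

Let $w\ge2$. Let $G$ consist of a clique $K$ of size $w$ and a set $J$ of $w4^w+1$ pairwise non-adjacent segments, each adjacent to all of $K$. Then $\omega=w+1$, $\sigma=\lfloor w/2\rfloor+1$ and $\ln n=O(w)$.

**Proposition B.1.** *For this network, $\kappa(G)\ge w$. Hence $\kappa(G)-\sigma=\Omega(\sqrt{\omega\ln n})$ as $w\to\infty$.*

*Proof.* For $l=1,\dots,w$, put $z_l=l/w$ and $\beta_l=(-1)^{l+1}\binom wl$. Then $\sum_l\beta_lg(z_l)=g(0)$ whenever $\deg g<w$.

For nonempty $U\subseteq K$, nonempty $D\subseteq J$ and $j\in J$, define
$$t_{U\cup D}=\sum_l|\beta_l|\,z_l^{|D|-1}(1-z_l)^{|J|-|D|},$$
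$$\mu^j_{U\cup D}=(-1)^{|U|+1}\,\mathbf 1[j\in D]\sum_l\beta_l\,z_l^{|D|-1}(1-z_l)^{|J|-|D|}.$$
All other entries are zero. For $|S|<w$, the sums over $U$ and $D$ separate, and
$$c_S(\mu^j)=\mathbf 1[S\cap K=\emptyset]\sum_l\beta_lz_l^{|(S\cap J)\setminus\{j\}|}=c_S(\delta_{\{j\}}).$$

Thus $T^j=T-\mu^j+\delta_{\{j\}}$ is a toll vector with $T^j\sim_{w-1}T$ and $v_{T^j}(\{j\})\ge1$. A stable method of order $w-1$ would give every $j\in J$ at least $1$ at $T$. But the total revenue of $T$ is at most $2^w\sum_l|\beta_l|/z_l\le w4^w<|J|$, a contradiction. ∎

## References

Balkanski, E., Syed, U., Vassilvitskii, S., 2017. Statistical cost sharing. *Advances in Neural Information Processing Systems* 30.

Bazzi, L., 2009. Polylogarithmic independence can fool DNF formulas. *SIAM Journal on Computing* 38, 2220–2272.

Bousquet, N., Li, Z., Vetta, A., 2015. Coalition games on interaction graphs: a horticultural perspective. *Proceedings of EC 2015*. arXiv:1502.07713.

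Buhrman, H., Cleve, R., de Wolf, R., Zalka, C., 1999. Bounds for small-error and zero-error quantum algorithms. *Proceedings of FOCS 1999*.

Chekuri, C., Chuzhoy, J., 2013. Large-treewidth graph decompositions and applications. *Proceedings of STOC 2013*. arXiv:1304.1577.

Demange, G., 2004. On group stability in hierarchies and networks. *Journal of Political Economy* 112, 754–778.

Dohmen, K., 2002. Bonferroni-type inequalities via chordal graphs. *Combinatorics, Probability and Computing* 11, 349–351.

Ginsburgh, V., Zang, I., 2003. The museum pass game and its value. *Games and Economic Behavior* 43, 322–325.

Herings, P.J.J., van der Laan, G., Talman, D., 2008. The average tree solution for cycle-free graph games. *Games and Economic Behavior* 62, 77–92.

Kahn, J., Linial, N., Samorodnitsky, A., 1996. Inclusion-exclusion: exact and approximate. *Combinatorica* 16, 465–477.

Kuipers, J., Mosquera, M.A., Zarzuelo, J.M., 2013. Sharing costs in highways: a game theoretic approach. *European Journal of Operational Research* 228, 158–168.

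Linial, N., Nisan, N., 1990. Approximate inclusion-exclusion. *Combinatorica* 10, 349–365.

Meir, R., Zick, Y., Elkind, E., Rosenschein, J.S., 2013. Bounding the cost of stability in games over interaction networks. *Proceedings of AAAI 2013*.

Seymour, P.D., Thomas, R., 1993. Graph searching and a min-max theorem for tree-width. *Journal of Combinatorial Theory, Series B* 58, 22–33.

Shan, E., Chu, Y., 2026. Weighted proportional toll sharing on general highway networks. arXiv:2611.22892.

Soto-Rodríguez, P., Casas-Méndez, B., Saavedra-Nieves, A., 2025. Highway toll allocation problem revisited: new methods and characterizations. arXiv:2506.22475.

Szegő, G., 1975. *Orthogonal Polynomials*, 4th ed. American Mathematical Society.

Wu, H., van den Brink, R., Estévez-Fernández, A., 2024. Highway toll allocation. *Transportation Research Part B* 180.
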